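# Layer-Wise Momentum Beats Polyak's Rate: The Optimal Heavy Ball with $m$ Momentum Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a quadratic with Hessian eigenvalues $\lambda_1\le\dots\le\lambda_d$ and learning rate $\gamma\le1/\lambda_d$, the best heavy ball momentum gives the convergence factor $1-\sqrt{\gamma\lambda_1}$. Adaptive methods estimate this momentum, in practice separately for each group of parameters. We determine what separate momenta can achieve. Suppose the eigenvectors are uniformly random and the spectrum is regular and densest near zero. Then the best choice of $m$ constant momenta gives the factor $1-d^{o(1)}\sqrt{\gamma\lambda_{\lceil\sqrt m\rceil}}$, so it removes the effect of the $\sqrt m$ smallest eigenvalues and no more. On square Gaussian least squares with condition number $\kappa$, one momentum per coordinate lowers the iteration count from $\kappa^{1/2}$ to $\kappa^{1/4+o(1)}$. Neither conjugate gradients nor per-coordinate learning rates with a common momentum improve the exponent $1/2$ on this problem. The momenta are computed from the Hessian and all lie within $d^{-1/4}$ of one.

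## 1 Introduction

Consider minimizing
$$f(x)=\tfrac12x^\top Ax+b^\top x,\qquad x\in\mathbb R^d,$$
where $A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_d=L$ and $\kappa=L/\lambda_1$. The heavy ball (HB) method [1] iterates
$$x^{k+1}=x^k-\gamma\nabla f(x^k)+\beta(x^k-x^{k-1}).$$
For $\gamma\le1/L$, the best constant momentum is $\beta=(1-\sqrt{\gamma\lambda_1})^2$, and its convergence factor is $1-\sqrt{\gamma\lambda_1}$ [2, Lemma 1].

Sun, Ling, Shi, Li and Wang [2] make this formula adaptive by replacing $\lambda_1$ with a secant ratio. Their implementation applies the rule separately to each group of network parameters, so that one ResNet is trained with 170 momenta. The underlying recursion is the *layer-wise heavy ball*
$$x^{k+1}=x^k-\gamma\nabla f(x^k)+B(x^k-x^{k-1}),\qquad B=\sum_{j=1}^m\beta_j\Pi_j,\tag{1}$$
where $\Pi_j$ projects onto the coordinates of group $j$ and $x^{-1}=x^0$.

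The scalar formula says nothing about the best $B$. If $A$ is block diagonal along the groups, the block containing $\lambda_1$ sets the rate and nothing is gained. For coupled groups the following question remains:

*What is the optimal momentum for quadratic optimization when every group has its own, and can it improve on $\sqrt\kappa$?*

### 1.1 Contributions

We answer this question, up to a factor $d^{o(1)}$, for Hessians with uniformly random eigenvectors and a broad class of ill-conditioned spectra. Let $\rho(B)$ be the spectral radius of (1). Theorems 1 and 2 show that, with high probability,
$$1-\inf_{\beta_1,\dots,\beta_m\ge0}\rho(B)=d^{o(1)}\sqrt{\gamma\lambda_{\lceil\sqrt m\rceil}}.\tag{2}$$
The improvement holds from every starting point with a polynomial prefactor. It therefore lowers the iteration count as well as the asymptotic rate.

On square Gaussian least squares, $m$ groups give a speedup of $\sqrt m\,d^{o(1)}$. With $m=d$, the error shrinks by a factor $d$ in $d^{1/2+o(1)}$ iterations. Conjugate gradients, and HB with any adaptive scalar momentum, need more than $d/2$ iterations (Section 4).

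The momenta play the role of a preconditioner. They depend on $A$ but not on $b$ or $x^0$, and some of them exceed one. We do not claim that the rule of [2] finds them.

### 1.2 Additional Related Works

**Heavy ball.** Online estimates of $\lambda_1$ are studied in [2–4], with Polyak's or Nesterov's rate as the target. Faster rates on quadratics can be obtained from spectral gaps [5] or from polynomial transformations of the Hessian [6]. All these methods stay in the span of the gradients, so Proposition 1(a) applies to them. For non-quadratic functions, constant-parameter HB does not accelerate in the worst case [7, 8].

**Optimal damping.** The closest earlier work concerns the oscillator $\ddot x+D\dot x+Kx=0$. Freitas and Lancaster [9] bound its decay rate over all damping matrices by $(\det K)^{1/2d}$ and study when the bound is attained. Lemma 1 below is a discrete version, which we do not claim as new. Castro and Cox [10] obtain arbitrarily fast decay for a string with variable damping. Friedland [11] assigns eigenvalues using complex diagonal matrices. We know of no earlier determination of the optimal rate under real diagonal damping for random Hessians.

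**Preconditioning.** Diagonal scaling helps little when the diagonal of $A$ is already constant [12]. Deflation [13] removes $\sqrt d$ eigenvalues by storing their eigenvectors, which takes $d^{3/2}$ numbers. Here $d$ numbers have the same effect on the rate, up to $d^{o(1)}$. The oracle lower bound for random least squares [14] does not apply, because the momenta carry information about $A$.

**Tools.** Lemma 2 is a quotient property in the sense of compressed sensing [15, 16], proved through an $\ell_2/\ell_1$ restricted isometry as in [17]. The threshold $\sqrt m$ is related to the one in ellipsoid fitting [18]. The tuning loop follows the proof of Graves' open mapping theorem [19].

### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $M_{IJ}$ for a submatrix. A matrix is *layer-wise* if it equals $\sum_j\delta_j\Pi_j$. We put
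$$K=\gamma A,\qquad D=I-B,\qquad \omega_i=\sqrt{\gamma\lambda_i}\in(0,1],$$
and call the $\omega_i$ *frequencies*. The columns of $O$ are the ordered eigenvectors of $A$, and $\hat M=O^\top MO$. "With high probability" means with probability tending to one as $d\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $d$ or $m$.

## 2 Motivation and Algorithms

The $2d$ eigenvalues of (1) are the roots of $\det Q(z)$, where
$$Q(z)=(z-1)^2I+(z-1)D+zK.\tag{3}$$
We first allow $B$ to be a full matrix.

**Lemma 1.** *The minimum of $\rho(B)$ over real symmetric $B$ is $1-(\omega_1\cdots\omega_d)^{1/d}$.*

A momentum matrix can thus replace several frequencies by their geometric mean. A layer-wise matrix has only $m$ parameters. The next lemma shows that it can imitate any symmetric matrix on nearly $\sqrt m$ eigenvectors while remaining small on all other blocks.

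**Lemma 2.** *Let $O$ be Haar distributed and let the groups have equal size $\ell=d/m$. Fix a partition $\mathcal P$ of $\{1,\dots,d\}$ into sets of size at most $R$, where $R^2\log d\le cm$, and fix $E\in\mathcal P$. With probability at least $1-2e^{-cm}$, every real symmetric $S$ indexed by $E$ has a real layer-wise interpolant $\Delta=\mathcal I(S)$ with*
$$\hat\Delta_{EE}=S,\qquad \max_{\substack{I,J\in\mathcal P\\(I,J)\ne(E,E)}}\|\hat\Delta_{IJ}\|\le C\sqrt{\frac{R\log d}{m}}\,\|S\|_F,\qquad\|\Delta\|\le C\sqrt\ell\,\|S\|_F.$$

Finding $\mathcal I(S)$ is a semidefinite feasibility problem.

**Chains of modes.** We couple each slow mode to $n-1$ faster ones. Let $N$ be the $n\times n$ upper shift matrix and put
$$Q_0(s)=(sI+N^\top)(sI+N)=s^2I+s(N+N^\top)+\operatorname{diag}(0,1,\dots,1).$$
This describes one mode of frequency zero joined to $n-1$ modes of frequency one. Expanding both factors in powers of $N$ shows that the Schur complement on the first coordinate is
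$$\phi(s)=\frac{s^{2n}}{1+s^2+\dots+s^{2n-2}}.$$
The same expansion shows that $v(s)=\phi(s)Q_0(s)^{-1}e_1$ has entries $v_i(s)=(-s)^{i-1}(1+O(s^2))$. Every order of vanishing from $0$ to $2n-2$ occurs among the products $v_iv_j$. Hence there are real symmetric matrices $V_1,\dots,V_{2n-1}$ with
$$s\,v(s)^\top V_jv(s)=s^j+O(s^{2n}).\tag{4}$$
Small changes of the coupling therefore control the coefficients of $s,\dots,s^{2n-1}$. For a first frequency $\omega\ll1$, they can produce approximately $(s+\omega^{1/n})^{2n}$, whose roots are much farther from zero than $\omega$.

**Tuning the momenta.** We run $r\approx\sqrt m$ chains at once. The set $E$ consists of the *slow* indices $1,\dots,r$, followed by $(n-1)r$ *helper* indices whose frequencies are close to a level $\Omega$. Appendix D specifies these choices. Identify $\mathbb R^E$ with $\mathbb R^n\otimes\mathbb R^r$, and write $\hat K_{EE}=\Omega^2(K_0\oplus K_1)$, where $K_0$ is the slow block. Put
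$$a=\omega_r,\qquad D=aI+\Delta,\qquad S^0=\Omega(N+N^\top)\otimes I-aI-\hat K_{EE}.$$
For a tuple $X=(X_1,\dots,X_{2n-1})$ of symmetric $r\times r$ matrices, let $Y(X)=\sum_jV_j\otimes X_j$ and $\|X\|=\max_j\|X_j\|$.

The Schur complement of $\Omega^{-2}\hat Q(1+\Omega s)$ on the slow indices has the form $K_0+F(s)$ with $F(0)=0$. Let $\Phi(\Delta)$ be the tuple of Taylor coefficients of $F$ of orders $1,\dots,2n-1$. The target is
$$\Phi_j^*=\binom{2n}{j}T^{2n-j},\qquad T=K_0^{1/(2n)}.$$

> **Algorithm 1** (Tuning layer-wise momentum)
>
> **Require:** $A$, $\gamma$, the groups, and the chain length $n$
>
> **Initialization:** $\Delta^0=\mathcal I(S^0)$
>
> **for** $t=0,1,2,\dots$
>
> - **step 1:** $Z^t=\Phi^*-\Phi(\Delta^t)$
> - **step 2:** $\Delta^{t+1}=\Delta^t+\mathcal I(\Omega Y(Z^t))$
>
> **end for**
>
> **Output:** $B=(1-a)I-\lim_t\Delta^t$

## 3 Convergence Analysis

Fix $C_0\ge2$ and let $d\to\infty$ under the following assumptions.

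**Assumption 1:** The eigenvalues are deterministic, $O$ is Haar distributed, and $0<\gamma\le1/L$.

**Assumption 2:** The $m$ groups have equal size, and $m\ge d^{1/C_0}$.

**Assumption 3:** We have $\omega_1\ge d^{-C_0}$. For $m^{1/4}\le i\le d/2$, we have $\omega_{2i}\le C_0\omega_i$, and no closed interval of length $\omega_i$ contains more than $C_0i$ frequencies.

Any fixed Hessian satisfies the eigenvector condition after a random rotation of the variables. Assumption 3 says that the frequencies are densest near zero, up to a constant. It holds for $\gamma\lambda_i=(i/d)^p$ with any fixed $p\ge2$, and for the problem of Section 4. Covering $[0,1]$ by intervals of length $\omega_i$ shows that it implies
$$\omega_i\le2C_0\,i/d\qquad(m^{1/4}\le i\le d/2).\tag{5}$$

### 3.1 Acceleration by Layer-Wise Momentum

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold and fix $\epsilon\in(0,1)$. With high probability, Algorithm 1 with $n=\lceil4C_0/\epsilon\rceil$ returns momenta with $|\beta_j-1|\le d^{-1/4}$ such that, for all $b$, $x^0$ and $k$,*
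$$\|x^k-x^*\|\le d^{C}\Big(1-d^{-\epsilon}\sqrt{\gamma\lambda_{\lceil\sqrt m\rceil}}\Big)^k\|x^0-x^*\|.$$
*The spectral radius $\rho(B)$ is at most the factor in parentheses. The constant $C$ depends only on $C_0$ and $\epsilon$. The conclusion persists if the algorithm is stopped after $O(\log d)$ rounds and each momentum is rounded to $O(\log d)$ bits.*

### 3.2 Optimality of the Rate

**Theorem 2 (Lower bound).** *Let Assumptions 1–3 hold. With high probability, every choice of $\beta_1,\dots,\beta_m\ge0$, even one depending on $A$, satisfies*
$$\rho(B)\ge1-(\log d)^C\sqrt{\gamma\lambda_{\lceil\sqrt m\rceil}},$$
*where $C$ depends only on $C_0$.*

Together the theorems give (2). All proofs are in the appendices.

## 4 Application to Random Least Squares

Let $f(x)=\frac1{2d}\|W(x-x^*)\|^2$, where $W$ is a $d\times d$ standard Gaussian matrix, and take $\gamma=1/L$. Here $\kappa=d^{2+o(1)}$ with high probability.

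**Corollary 1.** *Under Assumption 2, with high probability,*
$$1-\inf_{\beta_1,\dots,\beta_m\ge0}\rho(B)=\sqrt m\;d^{-1+o(1)}.$$
*For $m=d$ and every fixed $\epsilon>0$, suitable momenta reach any relative error $\delta\in(0,1/2)$ within $\kappa^{1/4+\epsilon}\log(1/\delta)$ iterations from every starting point. No nonnegative momenta have $1-\rho(B)\ge\kappa^{-1/4+\epsilon}$.*

The usual alternatives do not improve the exponent $1/2$.

**Proposition 1.** *For the same problem, the following hold with high probability.*

*(a) Fix $x^0\ne x^*$, both independent of $W$. Every method with $x^k\in x^0+\operatorname{span}\{\nabla f(x^0),\dots,\nabla f(x^{k-1})\}$ has $\|x^k-x^*\|\ge\|x^0-x^*\|/d$ for all $k\le d/2$.*

*(b) HB with arbitrary positive per-coordinate learning rates and one common momentum has spectral radius at least $1-3(\log d)/d$.*

*(c) There is a starting point from which (1), with any momenta in $[0,1]$, needs at least $d/(4\log d)$ iterations to halve the error.*

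By (c), momenta above one are necessary for the speedup. By Theorem 1, they need only exceed one by $d^{-1/4}$.

## 5 Concluding Remarks

For the Hessians studied here, the optimal rate of HB with $m$ momenta is set by the $\sqrt m$-th smallest eigenvalue. The construction uses the Hessian and exact gradients, and the error may grow by a polynomial factor before it decays. Three questions remain:

1. Can an online rule, such as a variant of the secant rule of [2], learn part of this gain?
2. How much of the gain survives gradient noise?
3. What replaces (2) for structured eigenvectors, or for spectra that thin out near zero?

## Appendix A. Technical Lemmas

Throughout, the groups have size $\ell=d/m$. For symmetric $M$, put
$$\xi_j(M)=\operatorname{tr}(\Pi_jOMO^\top)-\frac{\operatorname{tr}M}{m}.$$

**Lemma 3.** *Let $O$ be Haar distributed, $d\ge4$, and $M$ fixed. Then*
$$\mathbb E\xi_j^2=\frac{2\ell(1-1/m)}{(d-1)(d+2)}\Big\|M-\frac{\operatorname{tr}M}{d}I\Big\|_F^2,\qquad\mathbb E|\xi_j|\ge c\,(\mathbb E\xi_j^2)^{1/2}.$$
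*Moreover, $\sum_j|\xi_j|$ deviates from its mean by more than $t\|M\|_F$ with probability at most $2e^{-cdt^2}$.*

**Proof.** Changing the sign of a row of $O$ leaves every $\xi_j$ unchanged, so we may work on $SO(d)$. Traceless symmetric matrices form an irreducible representation of dimension $(d-1)(d+2)/2$. The variable $\xi_j$ pairs the traceless parts of $\Pi_j$ and $OMO^\top$, so Schur's lemma gives its variance.

In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$ [22]. By the Bakry–Émery criterion [23], its heat semigroup contracts $L^2$ into $L^4$ at time $2\log3/(d-2)$. The same criterion shows that a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$.

The function $\xi_j$ is an eigenfunction of the Laplacian with eigenvalue $-d$. Hence $\|\xi_j\|_{L^4}\le81\|\xi_j\|_{L^2}$, and Hölder's inequality gives the bound on $\mathbb E|\xi_j|$. Finally, $\sum_j|\xi_j|$ is the maximum over signs of $\sum_j\pm\xi_j$, so it is $2\|M\|_F$-Lipschitz in $O$. ∎

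**Lemma 4.** *Let Assumptions 1 and 2 hold. Put $h=2\lceil\sqrt m\log^2d\rceil$, and let $U$ consist of the first $h$ columns of $O$. With high probability, every layer-wise $D$ satisfies $\|U^\top DU\|_F\ge c\,(h/d)\|D\|_F$.*

**Proof.** Realize $U=G(G^\top G)^{-1/2}$, where $G=[G',G'']$ is standard Gaussian and each half has $t=h/2$ columns. With high probability $\|G\|^2\le9d$. For $D=\sum_j\delta_j\Pi_j$, it therefore suffices to prove
$$\|G'^\top DG''\|_F^2\ge\tfrac12t^2\ell\|\delta\|^2=\tfrac12t^2\|D\|_F^2.$$

Let $g_i$ be column $i$ of $G''$. Let $W_i$ be the $t\times m$ matrix with columns $G'^\top\Pi_jg_i$, and put $H_i=W_i^\top W_i$. The left side above equals $\delta^\top(\sum_iH_i)\delta$.

Given $G'$, the $H_i$ are independent with mean $\operatorname{diag}(\|\Pi_jG'\|_F^2)$. By chi-square tail bounds, this mean has expected distance $o(t\ell)$ from $t\ell I$. Given $g_i$, the matrix $W_i$ is a standard Gaussian matrix times $\operatorname{diag}(\|\Pi_jg_i\|)$. Since $t\le m$, Gaussian tail bounds give $\mathbb E\max_i\|H_i\|\le Cm\ell\log d$.

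We now use Rudelson's argument [24]. For independent random signs, the matrix Khintchine inequality states
$$\mathbb E_\pm\Big\|\sum_i\pm H_i\Big\|\le C\sqrt{\log d}\,\Big\|\sum_iH_i^2\Big\|^{1/2}.$$
Symmetrize conditionally on $G'$, use $\sum_iH_i^2\preceq\max_i\|H_i\|\sum_iH_i$, and apply Cauchy–Schwarz. For $u=\mathbb E\|\sum_iH_i-t^2\ell I\|$, this gives
$$u\le o(t^2\ell)+C\sqrt{m\ell\log^2d\,(t^2\ell+u)}.$$
Since $m\log^2d=o(t^2)$, we get $u=o(t^2\ell)$. Markov's inequality finishes the proof. ∎

**Lemma 5.** *Let $0<a\le\omega\le1$ and $q(z)=(z-1)^2+a(z-1)+\omega^2z$. For $|z|\ge1-a/4$, put $w=|z-1|/\sqrt{|z|}$. Then*
$$|q(z)|\ge\frac{a^2}{16},\qquad\frac{|z-1|}{|q(z)|}\le\frac{C}{a+|\omega-w|}.$$

**Proof.** Since $1-\sqrt{1-a}\le\omega\le1$, the roots are a conjugate pair of modulus $\sqrt{1-a}\le1-a/2$. Each is at distance at least $a/4$ from $z$, which gives the first bound.

Their real part $x_0$ lies in $[0,1-a/2]$. Thus $|z-x_0|\ge(1-x_0)/2$, and so $|z-1|\le3|z-x_0|$. One root is at distance at least $|z-x_0|$ from $z$. Therefore $|q(z)|\ge a|z-1|/12$. Also,
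$$|q(z)|\ge|z|\,|w^2-\omega^2|-a|z-1|\ge|z-1|\big(\sqrt{|z|}\,|w-\omega|-a\big).$$
Combining these two estimates proves the second bound. ∎

**Lemma 6.** *Let a matrix function $\psi$ have norm at most $\eta$ on a set containing the disc $|s|\le\varrho$, and be analytic on that disc. Its Taylor coefficients satisfy $\|\psi_j\|\le\eta\varrho^{-j}$. On the whole set,*
$$\Big\|\psi(s)-\sum_{j<2n}\psi_js^j\Big\|\le(2n+1)\,\eta\,(|s|/\varrho)^{2n}.$$

**Proof.** The first claim is Cauchy's estimate. The second follows from the triangle inequality for $|s|\ge\varrho$. Inside the disc, apply the maximum principle to the remainder divided by $s^{2n}$. ∎

## Appendix B. Proof of Lemma 1

If the roots $z_i$ of $\det Q$ have modulus at most $\rho<1$, then
$$\det K=\det Q(1)=\prod_{i=1}^{2d}|1-z_i|\ge(1-\rho)^{2d}.$$

For the converse, every invertible real matrix is orthogonally equivalent to a triangular matrix whose diagonal entries all equal the geometric mean of its singular values [20, 21]. Applying this to $K^{1/2}$ gives a real $M$ with $M^\top M=K$ and all eigenvalues equal to $(\det K)^{1/2d}$. For $B=(I-M)^\top(I-M)$ we have $Q(1+s)=(sI+M^\top)(sI+M)$, so the bound is attained. ∎

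## Appendix C. Proof of Lemma 2

Put $\mathcal A(M)=\sqrt\ell\,(\xi_j(M))_{j\le m}$. An *atom* is a matrix $xy^\top+yx^\top$ in which each of $x,y$ is supported in one set of $\mathcal P$. Singular value and eigenvalue decompositions of the blocks write every symmetric matrix as a sum of mutually orthogonal atoms.

Let $p=\lfloor c'm/(R\log d)\rfloor$ for a small absolute constant $c'$. By hypothesis we may assume $p\ge R$. Let $\mathcal M$ be the set of sums of at most $2p$ orthogonal atoms.

**Restricted isometry.** Every $M\in\mathcal M$ has rank at most $4p\le d/2$. Its traceless part therefore has squared norm at least $\|M\|_F^2/2$. By Lemma 3, there are absolute constants $c_1,C_1$ such that each fixed $M\in\mathcal M$ with $\|M\|_F=1$ satisfies
$$2c_1\le\|\mathcal A(M)\|_1\le C_1/2,$$
except with probability $2e^{-cm}$.

Discretizing the supports and the vectors of the atoms gives a $d^{-2}$-net of these matrices with $\exp(CpR\log d)$ elements. Also, $\|\mathcal A(M)\|_1\le2d\|M\|_F$ for every symmetric $M$. For small $c'$, a union bound gives, with probability at least $1-2e^{-cm}$,
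$$c_1\|M\|_F\le\|\mathcal A(M)\|_1\le C_1\|M\|_F\qquad(M\in\mathcal M).\tag{6}$$

**Extension to all matrices.** Write a symmetric $M$ as $M_0+Z$, where $M_0$ is its $(E,E)$ block padded with zeros. Put $\|Z\|_\star=\sum_{I,J}\|Z_{IJ}\|_*$.

Sort the atoms of $Z$ by decreasing Frobenius norm and sum them in batches $Z_1,Z_2,\dots$ of $p$ atoms. Each atom of a batch is at most the average of the preceding batch in norm. Hence $\sum_{i\ge2}\|Z_i\|_F\le\|Z\|_\star/\sqrt p$. Since $M_0+Z_1\in\mathcal M$, (6) yields
$$c_1\|M_0\|_F\le\|\mathcal A(M_0+Z_1)\|_1\le\|\mathcal A(M)\|_1+C_1\|Z\|_\star/\sqrt p.\tag{7}$$

**Duality.** Pad $S$ with zeros. By (7), the map $(\mathcal A(M),Z)\mapsto\langle S,M\rangle$ is a well-defined linear functional. Its norm is at most $\|S\|_F/c_1$ with respect to the norm on the right of (7).

The Hahn–Banach theorem gives $u\in\mathbb R^m$ and a symmetric $H$ with $H_{EE}=0$ such that
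$$\langle S,M\rangle=\langle u,\mathcal A(M)\rangle+\langle H,M\rangle\quad\text{for all symmetric }M,$$
$$\|u\|_\infty\le\frac{\|S\|_F}{c_1},\qquad\max_{I,J}\|H_{IJ}\|\le\frac{C_1\|S\|_F}{c_1\sqrt p}.$$
Let $\bar u$ be the mean of the $u_j$, and set $\Delta=\sqrt\ell\sum_j(u_j-\bar u)\Pi_j$. Then $\langle u,\mathcal A(M)\rangle=\langle\hat\Delta,M\rangle$, so $\hat\Delta=S-H$. This proves all three claims. ∎

## Appendix D. Proof of Theorem 1

We use small constants $\theta$ and $\zeta$. The order of choice is $n$, then $\theta$, then $\zeta$, and finally $d\to\infty$. Constants in $O_n(\cdot)$ depend only on $n$. Other constants may depend on $C_0,n,\theta,\zeta$.

**Step 1: Choice of modes.** Let $r=\lfloor\sqrt m/\log^2d\rfloor$ and $a=\omega_r$. By Assumption 3, at most $C_0\lceil1/\zeta\rceil r$ frequencies are at most $a/\zeta$.

Take $i_0=C_2r$ for a large integer constant $C_2$. The frequencies with indices in $[i_0,2i_0]$ exceed $a/\zeta$ and lie within a factor $C_0$ of one another. Divide their range into bins with endpoint ratio $\sqrt{1+\zeta}$. The number of bins does not depend on $C_2$, so for large $C_2$ one bin contains $(n-1)r$ of them. Take these as helpers, and let $\Omega$ be the smallest of their frequencies. Assumption 3 and (5) give
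$$a/\zeta\le\Omega\le Ca\le Cr/d,\qquad\|K_0\|\le\zeta^2,\qquad\|K_1-I\|\le\zeta.\tag{8}$$

Let $P$ be the complement of $E$. Split it in increasing order into sets of size $R=nr$, the last possibly smaller. Together with $E$, these sets form $\mathcal P$. From now on assume the event of Lemma 2. Since $\|S\|_F\le\sqrt R\|S\|$, the blocks of $\mathcal I(S)$ in the eigenbasis, other than $(E,E)$, have norm at most $C(\log d)^{-3/2}\|S\|$.

Put $\tau=\Omega(\log d)^{-5/4}$. Call a pair $(X,\Delta)$, with $\Delta$ layer-wise and complex entries allowed, *admissible* if
$$\|X\|\le\theta,\qquad\hat\Delta_{EE}=S^0+\Omega Y(X),\qquad\|\hat\Delta_{IJ}\|\le\tau\quad\text{for }(I,J)\ne(E,E).$$
Steps 2 and 3 hold uniformly over admissible pairs.

**Step 2: Eliminating the modes in $P$.** Let $|z|\ge1-a/4$. For $i\in P$, let $q_i$ be the polynomial of Lemma 5 with $\omega=\omega_i\ge a$. Put $G=\operatorname{diag}((z-1)/q_i(z))_{i\in P}$. Then
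$$\hat Q_{PP}=\operatorname{diag}(q_i)\,(I+G\hat\Delta_{PP}).$$

By Assumption 3, an interval of length $a$ contains frequencies from at most $C$ sets of $\mathcal P$. Group these sets by the distance from $w$ to their nearest frequency. Lemma 5 gives
$$g:=\sum_{I\in\mathcal P\setminus\{E\}}\|G_{II}\|\le\frac Ca\sum_{j=1}^d\frac1j\le\frac{C\log d}{a}.$$
Thus $\tau g=o(1)$.

In the vector norm $\sum_I\|x_I\|$, the matrix $G\hat\Delta_{PP}$ has operator norm at most $\tau g\le1/2$. Therefore $\hat Q_{PP}$ is invertible and $\|\hat Q_{PP}^{-1}\|\le32\sqrt d/a^2$. Using the same norm,
$$\big\|\hat\Delta_{EP}(I+G\hat\Delta_{PP})^{-1}G\hat\Delta_{PE}\big\|\le2\tau^2g\le\tau.$$

Substitute $z=1+\Omega s$. By the definition of $S^0$, the Schur complement of $\Omega^{-2}\hat Q(z)$ on $E$ is
$$Q_E(s)=s^2I+s\big((N+N^\top)\otimes I+Y(X)+\Sigma(s)\big)+K_0\oplus K_1,\tag{9}$$
where $\|\Sigma(s)\|\le\tau/\Omega=o(1)$. The function $\Sigma$ is analytic on
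$$\mathcal S=\{s:|1+\Omega s|\ge1-a/4\}.$$
This set contains the disc of radius $\varrho=a/(4\Omega)$, and $c\le\varrho\le1/4$ by (8).

**Step 3: Eliminating the helpers.** Let $s\in\mathcal S$ and $|s|\le1/4$. For small $\theta$ and $\zeta$, the helper block of (9) is within $3/4$ of the identity. The Schur complement $K_0+F(s)$ on the slow indices is therefore defined. Its first two derivatives with respect to $Y+\Sigma$ and $K_1$ are bounded by absolute constants in operator norm.

At $Y+\Sigma=0$ and $K_1=I$, we have $F=\phi I$. The derivative there in the direction $Y$ is $s(v\otimes I)^\top Y(v\otimes I)$. Hence
$$F(s)=\phi(s)I+\sum_js\,v(s)^\top V_jv(s)\,X_j+\psi_1(s)+\psi_2(s).$$
Here $\psi_1$ is the remainder when $\Sigma=0$. It is analytic on $|s|\le1/4$ and has norm $O_n(\theta^2+\zeta)$. The term $\psi_2$ is the effect of $\Sigma$, and has norm $o(1)$ on $\mathcal S\cap\{|s|\le1/4\}$.

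Apply Lemma 6 to $\psi_1$ with radius $1/4$ and to $\psi_2$ with radius $\varrho$. With (4), this gives
$$\|\Phi(\Delta)-X\|\le O_n(\theta^2+\zeta)+o(1),$$
$$\Big\|F(s)-\sum_{j=1}^{2n-1}\Phi_j(\Delta)s^j-\phi(s)I\Big\|\le\big(O_n(\theta+\zeta)+o(1)\big)|s|^{2n}.$$
Also, $|\phi(s)-s^{2n}|\le|s|^{2n}/4$ for $|s|\le1/4$, and $\|\Phi^*\|=O_n(\zeta^{1/n})$. Choosing $\theta$ and then $\zeta$ small, we obtain for large $d$
$$\|\Phi(\Delta)-X\|\le\theta/8,\qquad\|\Phi^*\|\le\theta/8,\tag{10}$$
$$\Big\|F(s)-\sum_{j=1}^{2n-1}\Phi_j(\Delta)s^j-s^{2n}I\Big\|\le\tfrac12|s|^{2n}.\tag{11}$$

**Step 4: Convergence of Algorithm 1.** Put $X^t=\sum_{u<t}Z^u$. We show by induction that $\|Z^t\|\le2^{-t}\theta/4$. The pair $(0,\Delta^0)$ is admissible, so (10) gives the case $t=0$.

Suppose the bound holds up to $t$ and $Z^t\ne0$. For complex $y$ with $|y|\le\theta/(2\|Z^t\|)$, set
$$X(y)=X^t+yZ^t,\qquad\Delta(y)=\Delta^t+y\,\mathcal I(\Omega Y(Z^t)).$$
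We have $\|X(y)\|\le\theta$. The norms of the interpolated matrices, weighted by the moduli of their coefficients, sum to $O(\Omega)$. The blocks of $\hat\Delta(y)$ other than $(E,E)$ thus have norm $O(\Omega(\log d)^{-3/2})\le\tau$, and the pair is admissible.

The function $\Psi(y)=\Phi(\Delta(y))-X(y)$ is analytic on this disc, whose radius is at least $2$. By (10), it is bounded by $\theta/8$. Since $Z^{t+1}=\Psi(0)-\Psi(1)$, the Schwarz lemma gives
$$\|Z^{t+1}\|\le\frac\theta4\cdot\frac{2\|Z^t\|}{\theta}=\frac{\|Z^t\|}{2}.$$

The iterates are real and converge geometrically to an admissible pair with $\Phi(\Delta)=\Phi^*$. Lemma 2 and (8) give
$$\|B-I\|\le a+C\sqrt{\ell R}\,\Omega\le a+\frac{Cr^{3/2}}{\sqrt{md}}\le d^{-1/4}.$$

**Step 5: Location of the roots.** The smallest eigenvalue of $T$ is
$$t_1=(\omega_1/\Omega)^{1/n}\ge d^{-C_0/n}\ge d^{-\epsilon/4}.$$
By (8), $\Omega\le d^{-1/2}\le t_1$. Put $\alpha=\frac14\min\{a,\Omega t_1\}$ and let $|z|\ge1-\alpha$, so that $s\in\mathcal S$.

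If $|s|\ge1/4$, nilpotency of $N$ gives $\|Q_0(s)^{-1}\|=O_n(|s|^{-2})$. By (9),
$$\|Q_E(s)-Q_0(s)\otimes I\|\le\big(O_n(\theta+\zeta)+o(1)\big)|s|.$$
For small $\theta$ and $\zeta$, it follows that $Q_E(s)$ is invertible, with inverse of norm $O_n(1)$.

If $|s|\le1/4$, the inequality $|1+\Omega s|^2\ge1-2\alpha$ gives
$$\operatorname{Re}s\ge-\alpha/\Omega-\Omega/32\ge-t_1/2.$$
Every eigenvalue $t$ of $T$ therefore satisfies $|s+t|\ge\max\{|s|,t_1/2\}$. By (11) and the choice of $\Phi^*$,
$$\|K_0+F(s)-(sI+T)^{2n}\|\le\tfrac12|s|^{2n}.$$
Since $T$ is diagonal, $K_0+F(s)$ is invertible, and its inverse has norm at most $2(2/t_1)^{2n}$.

Thus $Q(z)$ is invertible for $|z|\ge1-\alpha$. The block inversion formula gives $\|Q(z)^{-1}\|\le d^C$ on the circle $|z|=1-\alpha$.

**Step 6: The error bound.** The errors $e^k=x^k-x^*$ satisfy
$$\binom{e^{k+1}}{e^k}=\mathcal T\binom{e^k}{e^{k-1}},\qquad\mathcal T=\begin{pmatrix}I+B-K&-B\\I&0\end{pmatrix}.$$
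Block elimination gives $\|(zI-\mathcal T)^{-1}\|\le C(1+\|Q(z)^{-1}\|)$ on the circle. Cauchy's formula for $\mathcal T^k$ then yields $\|\mathcal T^k\|\le d^C(1-\alpha)^k$.

By the doubling condition in Assumption 3, $\omega_r\ge(\log d)^{-C}\omega_{\lceil\sqrt m\rceil}$. Hence
$$\alpha\ge\tfrac14d^{-\epsilon/4}\omega_r\ge d^{-\epsilon}\omega_{\lceil\sqrt m\rceil}.$$

Finally, change $B$ by at most $d^{-C'}$ for a large constant $C'$. Along the segment of perturbations, $Q$ stays invertible on the circle, and the bound on its inverse at most doubles. No root crosses the circle. Early stopping and rounding are therefore harmless. ∎

## Appendix E. Proof of Theorem 2

Let $h$ and $U$ be as in Lemma 4, and assume its event. For fixed $M$, Lemma 3 gives $\mathbb E\sum_j\xi_j(M)^2\le2\|M\|_F^2/d$. By Markov's inequality and Cauchy–Schwarz, with high probability every layer-wise $D$ satisfies
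$$\Big|\operatorname{tr}(\hat DM)-\frac{\operatorname{tr}D\,\operatorname{tr}M}{d}\Big|\le\frac{\sqrt m\log d}{d}\|M\|_F\|D\|_F\le\frac hd\|M\|_F\|D\|_F.\tag{12}$$
We use this for two fixed matrices: the projection onto the first $h$ coordinates, and $(4I-\hat K)^{-1}$.

Let $B\succeq0$ be layer-wise and put $\alpha=1-\rho(B)$. We show that $\alpha\le C\omega_h$, so assume $\alpha>\omega_h$.

**The damping is small.** For real $z>\rho(B)$, the matrix $Q(z)$ is symmetric and invertible. It is positive definite for large $z$, and hence for all such $z$. Compressing $Q(1\pm\omega_h)\succ0$ to the range of $U$ gives
$$\|U^\top DU\|\le3\omega_h.$$
Lemma 4, followed by (12) for the projection, yields
$$\|D\|_F\le\frac{Cd\,\omega_h}{\sqrt h},\qquad|\operatorname{tr}D|\le3d\omega_h+\sqrt h\,\|D\|_F\le Cd\,\omega_h.\tag{13}$$

**Small damping limits the rate.** We have $Q(-1)=2I+2B-K\succeq I$ and $Q'(-1)=-Q(-1)-D$. Let $z_i$ be the roots of $\det Q$. Taking the logarithmic derivative at $-1$ gives
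$$d+\operatorname{tr}\big(Q(-1)^{-1}D\big)=\sum_{i=1}^{2d}\operatorname{Re}\frac1{1+z_i}\ge\frac{2d}{2-\alpha}.$$
Thus $\operatorname{tr}(Q(-1)^{-1}D)\ge d\alpha/2$.

Put $H=(4I-K)^{-1}$. Then $Q(-1)^{-1}=H+2HDQ(-1)^{-1}$ and $\|H\|\le1/3$. Using (12) for $\hat H$, and then (13),
$$\frac{d\alpha}{2}\le\operatorname{tr}(HD)+\|D\|_F^2\le|\operatorname{tr}D|+\frac{h}{\sqrt d}\|D\|_F+\|D\|_F^2\le Cd\Big(\omega_h+\frac{d\,\omega_h^2}{h}\Big).$$
By (5), $d\omega_h/h\le2C_0$, so $\alpha\le C\omega_h$. The doubling condition gives $\omega_h\le(\log d)^C\omega_{\lceil\sqrt m\rceil}$. ∎

## Appendix F. Proof of Corollary 1

The eigenvectors of $A=W^\top W/d$ are Haar distributed and independent of its eigenvalues. Let $\sigma_1\le\dots\le\sigma_d$ be the singular values of $W/\sqrt d$. The following known facts hold with high probability.

- We have $1\le\sigma_d\le3$ and $(d\log d)^{-1}\le\sigma_1\le(\log d)/d$ [25].
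- We have $ci/d\le\sigma_i\le Ci/d$ for all $i\ge\log d$ [26].
- For each fixed $\eta>0$, every interval of length $t\ge d^{-1+\eta}$ contains at most $Cdt$ singular values. This follows from the local law at the hard edge [27].

Since $\omega_i=\sigma_i/\sigma_d$, Assumption 3 holds after enlarging $C_0$, and $\omega_{\lceil\sqrt m\rceil}$ has order $\sqrt m/d$. Condition on the eigenvalues and apply Theorems 1 and 2. The prefactor $d^C$ costs only a factor $O(\log d)$ in the iteration count. ∎

## Appendix G. Proof of Proposition 1

**(a)** We use the bidiagonal model [28], as in the analysis of conjugate gradients in [29]. Normalize $x^0-x^*$ to be the first basis vector $e_1$. After an orthogonal change of basis fixing $e_1$, we have $A=H^\top H/d$. Here $H$ is upper bidiagonal with independent entries $H_{ii}\sim\chi_{d-i+1}$ and $H_{i,i+1}\sim\chi_{d-i}$.

By induction, $x^k-x^*=e_1+H^\top Hy$ for some $y$ supported on the first $k$ coordinates. Define $u_1=1$ and $u_{i+1}=-u_iH_{ii}/H_{i,i+1}$ for $i\le d/2$, and set the remaining entries to zero. Then $(Hu)_i=0$ for $i\le d/2$. Hence $\langle u,x^k-x^*\rangle=1$ for $k\le d/2$. Moreover,
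$$\mathbb Eu_{i+1}^2=\prod_{j=1}^i\frac{d-j+1}{d-j-2}\le C.$$
So $\|u\|\le d$ with high probability, and Cauchy–Schwarz proves the claim.

**(b)** Let $\Gamma=\operatorname{diag}(\gamma_i)$, and suppose the spectral radius is $\rho<1$. Each eigenvalue of $\Gamma A$ equals $(1-z_1)(1-z_2)$ for two characteristic roots, so it lies in $[(1-\rho)^2,4]$.

The largest eigenvalue is at least $\max_i\gamma_iA_{ii}$, and the smallest is at most $\lambda_1\max_i\gamma_i$. With high probability, every $A_{ii}\ge1/2$. Therefore $(1-\rho)^2\le8\lambda_1\le8(\log d)^2/d^2$.

**(c)** Put $e^k=x^k-x^*$ and $u^k=e^k-e^{k-1}$, and define
$$\mathcal E_k=\tfrac12\langle u^k,(I+B)u^k\rangle+\langle e^k,Ke^{k-1}\rangle.$$
Since $B\succeq0$ and $K\preceq I$, we have $\mathcal E_k\ge\|u^k\|^2/4$. Pairing (1) with $u^{k+1}+u^k$ gives
$$\mathcal E_{k+1}-\mathcal E_k=-\tfrac12\langle u^{k+1}+u^k,(I-B)(u^{k+1}+u^k)\rangle\le0.$$
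Take $e^0$ to be a unit eigenvector for $\lambda_1$. Then $\mathcal E_0=\omega_1^2$, so $\|u^k\|\le2\omega_1$ and $\|e^k\|\ge1-2k\omega_1$. Since $\omega_1\le(\log d)/d$, the claim follows. ∎

## References

[1] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

[2] T. Sun, H. Ling, Z. Shi, D. Li, B. Wang. Training deep neural networks with adaptive momentum inspired by the quadratic optimization. arXiv:2110.09057.

[3] J. V. Cavalcanti, L. Lessard, A. C. Wilson. Adaptive acceleration without strong convexity priors or restarts. arXiv:2506.13033.

[4] X. Hu, S. Pollock, Z. Xue, Y. Zhu. An adaptive framework for first-order gradient methods. arXiv:2602.13620.

[5] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS*, 2022.

[6] Instance-wise acceleration of the heavy-ball method via negative gradient norm regularization. arXiv:2612.23803.

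[7] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.

[8] M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310.

[9] P. Freitas, P. Lancaster. On the optimal value of the spectral abscissa for a system of linear oscillators. *SIAM J. Matrix Anal. Appl.*, 1999.

[10] C. Castro, S. J. Cox. Achieving arbitrarily large decay in the damped wave equation. *SIAM J. Control Optim.*, 2001.

[11] S. Friedland. Inverse eigenvalue problems. *Linear Algebra Appl.*, 1977.

[12] A. van der Sluis. Condition numbers and equilibration of matrices. *Numer. Math.*, 1969.

[13] R. A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.*, 1987.

[14] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

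[15] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 2010.

[16] E. J. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

[17] Y. Chen, Y. Chi, A. J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 2015.

[18] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.

[19] L. M. Graves. Some mapping theorems. *Duke Math. J.*, 1950.

[20] A. Horn. On the eigenvalues of a matrix with prescribed singular values. *Proc. Amer. Math. Soc.*, 1954.

[21] Y. Jiang, W. W. Hager, J. Li. The geometric mean decomposition. *Linear Algebra Appl.*, 2005.

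[22] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[23] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[24] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[25] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

[26] S. J. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.

[27] O. Ajanki, L. Erdős, T. Krüger. Local semicircle law with imprimitive variance matrix. *Electron. Commun. Probab.*, 2014.

[28] I. Dumitriu, A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 2002.

[29] E. Paquette, T. Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Comm. Pure Appl. Math.*, 2023.
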